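# A Short Proof that Small-size Graph Neural Networks Solve Packing and Covering LPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Ding, Yang, Ouyang, Shi and Sun (NeurIPS 2024) showed that their graph neural network, GD-Net, approximately solves packing and covering linear programs at polylogarithmic depth and constant width. Their argument imports the convergence analysis of Awerbuch and Khandekar and then approximates a discontinuous update by sigmoids. We give a short, self-contained proof that treats packing and covering together. We choose weights under which every variable decays slowly, while variables with negative gradient grow quickly. After a warm-up, this keeps all gradient coordinates almost nonnegative, and one convexity inequality then gives convergence. The network has width one, its output is exactly feasible, and its depth bound depends on the accuracy as $\tilde O(\epsilon^{-4})$ rather than $\tilde O(\epsilon^{-5})$.

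## 1 Introduction

A linear program (LP) defines a bipartite graph of variables and constraints, so graph neural networks (GNNs) are natural models for learning to solve it. Chen et al. [4] and Qian et al. [12] proved that large GNNs can approximate LP solutions. Li et al. [8] obtained a much smaller network for packing and covering LPs: their main result [8, Theorems 3 and 5] requires only polylogarithmic depth and constant width.

Most of the work behind that result lies outside [8]. Two algorithms of Awerbuch and Khandekar [2] are modified, and the reader is referred to [2] for their convergence. The step functions in these algorithms are then replaced by sigmoids, which is delicate near the jumps. This suggests a question:

*Can the weights be chosen so that the network itself has a short convergence proof?*

### 1.1 Our contribution

We give such weights (Theorems 3 and 5).

**Packing and covering LPs in normal form.** Let $A$ be an $n\times m$ matrix with entries in $\{0\}\cup[1,A_{\max}]$. As in [8], we consider

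$$\max\{\mathbf 1^Tx \mid Ax\le \mathbf 1,\ x\ge0\},\tag{1}$$

$$\min\{\mathbf 1^Ty \mid A^Ty\ge \mathbf 1,\ y\ge0\}.\tag{2}$$

We assume that $A$ has no zero column, since otherwise neither LP has an optimum. A *$(1+\epsilon)$-approximate solution* is a feasible point whose value is within a factor $1+\epsilon$ of the optimal value OPT. It suffices to consider $0<\epsilon\le1$.

**Our results.** For each LP we construct a GD-Net of width one and depth

$$O\!\left(\epsilon^{-4}\,\ln^2\frac{2mA_{\max}}{\epsilon}\,\ln^2\frac{2nA_{\max}}{\epsilon}\right)\tag{3}$$

that outputs a $(1+\epsilon)$-approximate solution. The theorems of [8] give an output within any prescribed distance $\eta>0$ of such a solution. Their depth is $\tilde O(\ln^2(mA_{\max})\ln^2(nA_{\max})/\epsilon^5)$ for packing and $\tilde O(\ln^2(nA_{\max})\ln^2(mnA_{\max})/\epsilon^5)$ for covering. Both theorems therefore follow from ours, even with $\eta=0$. Remark 1 discusses the network's fixed constant $\mu$.

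The proof consists of three short lemmas and one recursion, and it invokes no result from the literature. It needs no LP duality, second-order expansion, regret bound or count of phases. The iteration we analyze is exactly a network layer, so there is also no simulation error to control.

### 1.2 Related works

The architecture is due to [8], and the exponential potential behind it is that of [2], whose analysis divides the run into phases. Allen-Zhu and Orecchia [1] analyzed a faster algorithm by coupling gradient descent with mirror descent. Diakonikolas and Orecchia [6] simplified this approach, using a Taylor estimate, truncated gradients and a lower bound built from conjugate functions. Both papers obtain covering solutions from averaged dual iterates of a packing run, whereas the covering GD-Net updates the covering variables themselves. Diakonikolas and Kornowski [5] recently reached $\tilde O(1/\epsilon)$ parallel depth by a more involved method. We do not compete with these iteration counts. Li, Ouyang and Wang [10] gave a simple distributed algorithm whose round bound is linear in the largest row sum. Connections between distributed algorithms and shallow GNNs are developed in [9].

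Our ingredients have the following precedents.

- Increasing variables more aggressively than decreasing them was used by Awerbuch and Khandekar for multicommodity flow [3].
- Lemma 1 is a form of the multiplicative Lipschitz property of [1, 2].
- Lemma 3 uses the observation that a bounded variable cannot grow geometrically for long, as in Luby and Nisan [11] and Young [14].
- The final recursion is in the style of Frank and Wolfe [7]. See Xie and Li [13] for the relation of that method to weight decay.

Our contribution is to combine these ideas into one argument that handles both LPs and applies directly to GD-Net.

## 2 One descent algorithm for packing and covering LPs

**Common notation.** Put $(s,B)=(1,A)$ for packing and $(s,B)=(-1,A^T)$ for covering. Let $B$ have $N$ rows $B_i$ (constraints) and $M$ columns (variables). Write $a=A_{\max}$ and $|z|=\mathbf 1^Tz$. Both LPs maximize $s|z|$ over $z\ge0$ subject to $r_i(z)\le0$ for all $i$, where

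$$r_i(z)=s(B_iz-1)$$

is the *violation* of constraint $i$.

Let $\sigma(t)=1/(1+e^{-t})$ and $E=\mathrm{ELU}+1$. Thus $E(t)=e^t$ for $t\le0$ and $E(t)=1+t$ for $t\ge0$. Define

$$p_i(z)=E(\mu r_i(z)),\qquad v(z)=B^Tp(z),\qquad G(z)=s\,(v(z)-\mathbf 1).$$

Then $G$ is the gradient of $P(z)-s|z|$, where

$$P(z)=\frac1\mu\sum_{i=1}^N\int_{-\infty}^{\mu r_i(z)}E(t)\,dt .$$

The penalty $P$ is nonnegative and convex, because $E$ is positive and increasing.

> **Algorithm 1: Slow decay, fast growth**
>
> **Input:** $s$, $B$ and $0<\epsilon\le1$.
>
> **Parameters:**
> $$\delta=\frac{\epsilon}{50},\qquad \mu=\frac1\delta\ln\frac{Na}{\delta},\qquad L=\ln\frac{Ma}{\delta},\qquad \beta=\frac{\delta}{6\mu},$$
> $$T=\Big\lceil\frac{12L}{\beta}\Big\rceil,\qquad \gamma=\frac\beta T,\qquad K=T+\Big\lceil\frac{2L}{\gamma}\Big\rceil,\qquad \lambda=\frac1\delta\ln\frac{MNa^2}{\gamma}.$$
>
> **Initialize:** for packing, take any $z^0\in[\frac1{5Ma},\frac1{2Ma}]^M$. For covering, take $z^0=2\cdot\mathbf 1$.
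>
> **For** $k=0,\dots,K-1$ and every $j$:
> $$z_j^{k+1}=\rho\big(G_j(z^k)\big)\,z_j^k,\qquad\text{where}\quad \rho(t)=\frac{1+\beta\,\sigma(-\lambda t)}{1+\gamma}.$$
>
> **Output:** $z^K/(1+2s\delta)$.

**Intuition.** The important relation is $\gamma T=\beta$: the decay accumulated over $T$ steps is as small as one step of growth. Since $G$ is nondecreasing in $z$, only decay can lower it. A gradient coordinate that is noticeably negative must therefore have been nonpositive for the last $T$ steps, which would have made its variable too large. Hence $G$ is almost nonnegative. By convexity, the gap to the optimal potential is then at most about $G(z)^Tz$. This is exactly the rate at which decay lowers the potential.

**Theorem 1.** *For both (1) and (2), Algorithm 1 returns a $(1+\epsilon)$-approximate solution, and $K$ is bounded by (3).*

The proof is in Appendix A.

## 3 Weights for the packing GD-Net

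**Architecture.** We use the smallest case of the architecture in [8, Section 3], namely $d=L_1=L_2=1$ in its notation. The state starts at $x=\mathbf 0$. A layer with scalar parameters $\theta_1,\dots,\theta_6,W$ computes $y=E(\mu(Ax-\mathbf 1))$ and $G=A^Ty-\mathbf 1$, and then sets

$$x\leftarrow\mathrm{ReLU}\big(\{x+f_\theta(G)\circ x+g_\theta(G)\}\,W\big).\tag{4}$$

Functions and the product $\circ$ act entrywise, and

$$f_\theta(t)=\theta_1\big[\sigma(\theta_2t+\theta_3)+\sigma(\theta_2t-\theta_3)-1\big],\qquad g_\theta(t)=\theta_4\big[\sigma(\theta_5t+\theta_6)-\sigma(\theta_6)\big].$$

The output $x^{final}$ is the last state multiplied by a scalar parameter $w$.

**Parameter assignment.** We take the constants from Algorithm 1 and set all unlisted parameters to zero. The first layer has $\theta_4=2/(Ma)$, $\theta_5=-1$ and $W=1$. It is followed by $K$ identical layers with

$$\theta_1=\frac{\beta}{2+\beta},\qquad \theta_2=-\lambda,\qquad W=\frac{2+\beta}{2(1+\gamma)}.\tag{5}$$

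The output weight is $w=1/(1+2\delta)$.

**Theorem 2.** *On every instance of (1), this network exactly computes a run of Algorithm 1.*

The verification is in Appendix B. Together with Theorem 1, it gives the packing result.

**Theorem 3.** *For all $m,n,A_{\max}$ and $0<\epsilon\le1$, there is a packing GD-Net of width one and depth (3) whose output on every instance of (1) is a $(1+\epsilon)$-approximate solution.*

**Remark 1.** The untrained constant $\mu$ is printed in [8] as $\epsilon^{-1}\ln(Ma/\epsilon)$, with the number of variables inside the logarithm. We use the number of constraints and divide $\epsilon$ by a constant. The argument of [8] needs the first change too: for one variable and $n\ge2e^\mu$ copies of the constraint $x\le1$, its packing algorithm never leaves $x=0$. The second change is the usual rescaling, as the potentials in [8] are stated with losses $1\pm4\epsilon$. The printed formula takes every positive value as its accuracy hyperparameter varies, so our networks belong to the same family.

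## 4 Weights for the covering GD-Net

**Architecture.** The covering network of [8, Section 4] starts at $y=\mathbf 1$. A layer computes $x=E(\mu(\mathbf 1-A^Ty))$ and $G=\mathbf 1-Ax$, and applies (4) to the state $y$. The output $y^{final}$ is the last state multiplied by $w$.

**Parameter assignment.** The first layer has $W=2$ and all $\theta_\ell=0$. It is followed by $K$ layers with the parameters (5). The output weight is $w=1/(1-2\delta)$.

**Theorem 4.** *On every instance of (2), this network exactly computes the run of Algorithm 1.*

The verification is in Appendix C. Applying Theorem 1 again gives the covering result.

**Theorem 5.** *For all $m,n,A_{\max}$ and $0<\epsilon\le1$, there is a covering GD-Net of width one and depth (3) whose output on every instance of (2) is a $(1+\epsilon)$-approximate solution.*

## 5 Conclusion

The scalar weight $W$ lets a GD-Net decrease its variables much more slowly than it increases them. With this choice, convergence for both LPs follows from monotonicity and convexity, and all layers after the first share their weights. We leave two questions: (1) Can a constant-width GD-Net match the $\tilde O(\epsilon^{-2})$ iteration count of [6]? (2) Does a similar argument apply to mixed packing and covering constraints?

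## A Proof of Theorem 1

We first record three consequences of the definitions. Recall that $\delta\le1/50$.

**Size of the optimum.** We have $1/a\le\mathrm{OPT}\le M$. For packing, $(1/a,0,\dots,0)$ is feasible and every feasible point is at most $\mathbf 1$. For covering, $\mathbf 1$ is feasible and any one constraint forces $a|z|\ge1$.

**Slack points.** Call $z$ *slack* if $r_i(z)\le-\delta$ for all $i$. Then $\sum_ip_i(z)\le Ne^{-\mu\delta}=\delta/a$, so

$$v(z)\le\delta\mathbf 1\qquad\text{and}\qquad P(z)\le\delta\,\mathrm{OPT}.\tag{6}$$

The starting point $z^0$ is slack.

**The multiplier.** Since $\ln(1+\beta/2)\ge\beta/3$, $\gamma\le\beta/12$ and $\sigma(-\lambda\delta)\le e^{-\lambda\delta}=\gamma/(MNa^2)$, we have

$$e^{-\gamma}\le\rho(t)\le e^\beta\ \text{ for all } t,\qquad \rho(t)\ge e^{\beta/4}\ \text{ for } t\le0,\qquad \rho(t)\le1\ \text{ for } t\ge\delta.\tag{7}$$

**Lemma 1.** *Let $0\le z'\le e^\beta z$ and $c\in\{-\delta,\delta\}$. If $G_j(z)\le c$, then $G_j(z')\le c+\delta$.*

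*Proof.* The function $t\mapsto sE(s\mu(t-1))$ is increasing for either sign $s$, so $G_j$ is nondecreasing in every variable. It therefore suffices to bound the nondecreasing function $\varphi(\tau)=G_j(e^\tau z)$ at $\tau=\beta$.

Write $t_i=e^\tau B_iz$, and evaluate $p$ and $v$ at $e^\tau z$. We claim that $t_i\min(p_i,1)\le2(p_i+e^{-\mu})$. This is clear if $t_i\le2$. If $t_i>2$, then $p_i=1+\mu(t_i-1)\ge t_i$ for packing, and $t_ip_i=t_ie^{\mu(1-t_i)}\le2e^{-\mu}$ for covering. Using the claim and $E'=\min(E,1)$, we get

$$\varphi'=\mu\sum_iB_{ij}\,t_i\min(p_i,1)\le2\mu\,(v_j+Nae^{-\mu})\le2\mu\,(|\varphi|+2).$$

Thus $\varphi'\le6\mu=\delta/\beta$ whenever $|\varphi|\le1$. Starting at or below $c$, the function $\varphi$ cannot exceed $c+\delta$ by time $\beta$. ∎

**Lemma 2.** *Every iterate satisfies $z_j\le3$ and $r_i(z)\le2\delta$ for all $i,j$.*

*Proof.* Both bounds hold at $z^0$. We use (7) to check that one step preserves them.

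If $z_j<2$, its next value is at most $2e^\beta\le3$. If $z_j\ge2$, every row containing $j$ has $B_iz\ge2$. Then $v_j\ge1+\mu$ for packing and $v_j\le Nae^{-\mu}\le\delta$ for covering. In both cases $G_j\ge\delta$, so $z_j$ does not increase.

If $r_i<\delta$, its next value is at most $2\delta$, because $e^\beta(1+\delta)\le1+2\delta$ and $e^{-\gamma}(1-\delta)\ge1-2\delta$. If $r_i\ge\delta$, then $p_i\ge1+\mu\delta\ge2$, so every variable $j$ in row $i$ has $sG_j\ge1$. These variables do not increase for packing and do not decrease for covering. Hence $r_i$ does not increase. ∎

**Lemma 3.** *For every $j$, we have $G_j(z^k)\ge-\delta$ if $T\le k\le K$, and $G_j(z^k)\ge-1$ if $k<T$.*

*Proof.* Suppose $T\le k\le K$ and $G_j(z^k)<-\delta$. For $k-T\le\ell<k$, (7) gives $z^\ell\le e^{\gamma T}z^k=e^\beta z^k$, so $G_j(z^\ell)\le0$ by Lemma 1. Variable $j$ therefore grew by a factor of at least $e^{\beta/4}$ in each of the last $T$ steps. Consequently

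$$z^k_j\ \ge\ e^{\beta T/4}\,e^{-\gamma(K-T)}\,z^0_j\ \ge\ \frac{e^{3L-(2L+1)}}{5Ma}\ =\ \frac1{5e\delta}\ >\ 3,$$

which contradicts Lemma 2.

Now let $k<T$. For packing, $G=v-\mathbf 1\ge-\mathbf 1$. For covering, $z^k\ge2e^{-\beta}\mathbf 1$ is slack, so $G(z^k)\ge0$ by (6). ∎

*Proof of Theorem 1.* Let $z^*$ be optimal and put $u=(1-s\delta)z^*$. This point is slack, and $|u|\le(1+\delta)\mathrm{OPT}$. Define

$$\Psi(z)=P(z)-(s+2\delta)|z|,\qquad h_k=\Psi(z^k)-\Psi(u).$$

The function $\Psi$ is convex, with gradient $G-2\delta\mathbf 1$.

Fix $1\le k\le K$ and let $D=\nabla\Psi(z^k)$. The update reads

$$(1+\gamma)z^k=z^{k-1}+\Delta,\qquad \Delta_j=\beta\,\sigma\big(-\lambda G_j(z^{k-1})\big)\,z_j^{k-1}\ge0.$$

Convexity at $z^k$ gives

$$(h_k-h_{k-1})+\gamma h_k\ \le\ D^T(z^k-z^{k-1})+\gamma D^T(z^k-u)\ =\ D^T\Delta-\gamma D^Tu.\tag{8}$$

We bound $D^T\Delta$ coordinatewise. If $G_j(z^{k-1})\le\delta$, then $D_j\le0$ by Lemma 1. Otherwise the sigmoid is at most $\gamma/(MNa^2)$, so $\Delta_j\le3\beta\gamma/(MNa^2)$ by Lemma 2. That lemma also gives $p_i(z^k)\le1+2\mu\delta\le\mu$, so $D_j\le Na\mu$. Summing over $j$,

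$$D^T\Delta\le3\mu\beta\gamma/a\le\gamma\delta\,\mathrm{OPT}.$$

By Lemma 3, $-D^Tu\le(1+2\delta)|u|\le2M$ for all $k$, and $-D^Tu\le3\delta|u|\le4\delta\,\mathrm{OPT}$ for $k\ge T$. Thus (8) becomes

$$(1+\gamma)h_k\le h_{k-1}+\gamma\cdot\begin{cases}3M,&k\le T,\\ 5\delta\,\mathrm{OPT},&k>T.\end{cases}$$

Both $|z^0|$ and $|u|$ lie in $[0,2M]$, so (6) gives $h_0\le\delta M+(1+2\delta)2M\le3M$. The first case of the recursion yields $h_T\le3M$. The second, with $1+\gamma\ge e^{\gamma/2}$, yields

$$h_K\le5\delta\,\mathrm{OPT}+3M(1+\gamma)^{-(K-T)}\le5\delta\,\mathrm{OPT}+3Me^{-L}\le8\delta\,\mathrm{OPT}.$$

Since $P(z^K)\ge0$ and $P(u)\le\delta\,\mathrm{OPT}$, it follows that $(s+2\delta)(|u|-|z^K|)\le9\delta\,\mathrm{OPT}$. Divide by $1+2s\delta\ge0.9$ and substitute $s|u|=(s-\delta)\mathrm{OPT}$ to obtain

$$s\,(\mathrm{OPT}-|z^K|)\le11\delta\,\mathrm{OPT}.$$

The output $z^K/(1+2s\delta)$ is feasible by Lemma 2. Its value is at least $\frac{1-11\delta}{1+2\delta}\mathrm{OPT}$ for packing and at most $\frac{1+11\delta}{1-2\delta}\mathrm{OPT}$ for covering. Both are within a factor $1+50\delta=1+\epsilon$ of OPT. Finally, $K=O(L^2/\beta^2)=O(L^2\mu^2/\delta^2)$, which is (3) because $\{M,N\}=\{m,n\}$. ∎

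## B Proof of Theorem 2

*Proof.* The vector $G$ computed by a layer is the vector $G(x)$ of Section 2. The point $\mathbf 0$ is slack, so $-G_j(\mathbf 0)\in[1-\delta,1]$ by (6). On this interval $\sigma-\frac12$ lies in $[\frac1{10},\frac14]$. The first layer therefore produces a vector in $[\frac1{5Ma},\frac1{2Ma}]^M$, which is a valid $z^0$.

Under (5), we have $g_\theta=0$ and

$$(1+f_\theta(t))\,W=\big(1-\theta_1+2\theta_1\sigma(-\lambda t)\big)W=\frac{1+\beta\,\sigma(-\lambda t)}{1+\gamma}=\rho(t).\tag{9}$$

The state stays positive, so ReLU has no effect and each later layer performs one iteration. The weight $w$ performs the final scaling. ∎

## C Proof of Theorem 4

*Proof.* The vector $G$ computed by a layer is $G(y)$ for $s=-1$ and $B=A^T$. The first layer maps $\mathbf 1$ to $z^0=2\cdot\mathbf 1$. By (9), each later layer performs one iteration, and $w$ performs the final scaling. ∎
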